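# Projective Hyperequivalence in Answer-Set Programming by Saturated Sets of Countermodels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relativized hyperequivalence compares two theories in all contexts whose head atoms and body atoms come from two given alphabets. Fink (2010) characterized it for theories of any size by countermodels in the logic of Here-and-There, and left open the case where answer sets are compared only on a set of visible atoms. We characterize this projective notion for arbitrary propositional theories and alphabets, by means of sets of countermodels that satisfy a saturation condition. The characterization reduces to a least fixed point if the context alphabets are finite or only finitely many atoms are hidden. Without hidden atoms it yields Fink's theorem. The length of the fixed-point iteration is governed by the number $k$ of hidden atoms that contexts may use in heads only. For finite theories and alphabets, the equivalence problem is $\Pi^P_4$-complete for $k=0$, complete for higher and higher levels of the polynomial hierarchy as $k$ grows, and EXPTIME-complete if $k$ is unbounded. The characterization lifts to first-order theories, where contexts may introduce function symbols and projection hides only predicates. In that setting we show that, unlike the notion without projection, it cannot in general be expressed in second-order logic, even for finite theories.

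**Keywords:** answer-set programming, relativized hyperequivalence, projection, Here-and-There, computational complexity.

## 1 Introduction

In Answer-Set Programming (ASP), the solutions of a problem are represented by the answer sets of a program (Gelfond and Lifschitz 1991) or of a logical theory (Pearce 2006). The semantics is nonmonotonic, so two theories with the same answer sets may behave differently once a *context* is added to both. Equivalence under all contexts coincides with equivalence in the logic of Here-and-There, HT (Lifschitz et al. 2001). Weaker notions arise by restricting the form or the alphabet of contexts (Eiter et al. 2007).

Woltran (2008) unified these notions for finite programs by prescribing one alphabet for the heads of context rules and another for their bodies. The resulting relation is called *relativized hyperequivalence* (see also Truszczyński and Woltran 2009). Fink (2010) extended it to propositional and first-order theories of any size and characterized it by HT-countermodels.

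A second line of work allows for auxiliary atoms, by comparing answer sets only after *projection* to a set of visible atoms. Eiter et al. (2005) treated finite programs with a single context alphabet. They gave a characterization by so-called certificates and proved $\Pi^P_4$-completeness. Later work covers contexts consisting of atomic facts (Oetsch et al. 2007, 2021), non-ground programs (Oetsch and Tompits 2008; Geibinger and Tompits 2019), and connections with forgetting (Aguado et al. 2019; Saribatur and Woltran 2024). In his conclusion, Fink (2010) poses the problem of combining projection with two different context alphabets. We know of no solution, even for finite programs.

This article solves that problem. Its contributions are the following.

- We determine which sets of HT-interpretations are the countermodels of a context, and obtain a characterization of projective hyperequivalence for all propositional theories and alphabets (Theorem 1). In general it quantifies over such sets. If the context alphabets are finite, or only finitely many atoms are hidden, a single least fixed point suffices.

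- We bound the length of the iteration in terms of the number $k$ of hidden head-only atoms. For $k=0$, under the same finiteness assumptions, this gives a criterion that generalizes both Fink's theorem and the certificate criterion (Corollary 1). That criterion fails without these assumptions, and Theorem 2 provides one for $k=0$ that does not need them.

- For finite theories and alphabets we classify the complexity for every $k$ (Theorem 3). The problem is complete for $\Pi^P_4$, $\Pi^P_5$ and $\Pi^P_7$ when $k$ is $0$, $1$ and $2$, respectively. It is EXPTIME-complete when $k$ is unbounded.

- We lift the characterization to first-order theories, with contexts that may introduce function symbols (Theorem 4). For finitely many context predicates it is a least fixed point, over any domain. In general no second-order sentence can replace it (Theorem 5).

- We obtain the characterization and the complexity for Woltran's propositional program contexts as well (Theorem 6).

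Section 2 fixes the notation. Section 3 treats propositional theories, and Section 4 treats first-order theories. Section 5 deals with programs as contexts, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Propositional Here-and-There

Formulas are built from a set $\mathcal L$ of atoms, of any cardinality, using $\bot,\wedge,\vee,\to$. We write $\neg\phi$ for $\phi\to\bot$ and $\top$ for $\neg\bot$. A theory is a set of formulas. The symbol $\subset$ denotes proper inclusion.

An *HT-interpretation* is a pair $M=(X,Y)$ with $X\subseteq Y\subseteq\mathcal L$, where $X$ is the *here-part* and $Y$ the *there-part*. It gives the value $2$ to the atoms in $X$, the value $1$ to those in $Y\setminus X$, and the value $0$ to the other atoms and to $\bot$. Conjunction is minimum and disjunction is maximum. The value $M(\phi\to\psi)$ is $2$ if $M(\phi)\le M(\psi)$, and is $M(\psi)$ otherwise. We write $M\models\phi$ if $M(\phi)=2$.

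The interpretation $\hat Y=(Y,Y)$ is *total*. It satisfies $\phi$ iff $Y\models\phi$ classically. We use the standard fact that $(X,Y)$ gives $\phi$ a nonzero value iff $Y\models\phi$. In particular, the value of $\neg\phi$ is $0$ or $2$ and depends only on $Y$.

A *model* of a theory always means a classical model. Let $C(\Delta)$ be the set of HT-interpretations that do not satisfy $\Delta$, its *countermodels*. Put
$$N_\Gamma(Y)=\{(X,Y)\mid X\subset Y,\ (X,Y)\models\Gamma\}.$$
A model $Y$ of $\Gamma$ is an *answer set*, written $Y\in AS(\Gamma)$, if $N_\Gamma(Y)=\emptyset$. Hence
$$Y\in AS(\Gamma\cup\Delta)\quad\text{iff}\quad Y\models\Gamma,\ \ N_\Gamma(Y)\subseteq C(\Delta),\ \text{ and }\ \hat Y\notin C(\Delta).\tag{1}$$

### 2.2 Contexts

Fix alphabets $A^+,A^-\subseteq\mathcal L$, and put $A=A^+\cup A^-$ and $A^\pm=A^+\cap A^-$. We use the contexts of Fink (2010, Section 3.3), whose definition can be spelled out as follows.

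An occurrence of an atom is *negative* if it lies in the antecedent of some implication. It is *positive* unless it lies in exactly one implication and is in the antecedent of that implication. An occurrence may be both. In an *$A^+$-$A^-$-formula*, atoms with a positive occurrence belong to $A^+$, and atoms with a negative occurrence belong to $A^-$.

A *context* is any set of $A^+$-$A^-$-formulas. An *extended context* may also contain *factual* formulas over $A^+$, that is, formulas built using $\bot,\wedge,\vee,\neg$.

For $F\subseteq A$ and sets of atoms $X,X'$, write
$$X\preceq_F X'\quad\text{iff}\quad X\cap A^+\cap F\subseteq X'\ \text{ and }\ X'\cap A^-\cap F\subseteq X.$$
We omit the subscript if $F=A$. The preorder $\preceq$ is due to Woltran (2008).

### 2.3 Notions of Equivalence

Fix a set $O\subseteq\mathcal L$ of *visible* atoms. The other atoms are *hidden*. Let $AS_O(\Gamma)=\{Y\cap O\mid Y\in AS(\Gamma)\}$.

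**Definition 1.** We write $\Gamma_1\le\Gamma_2$ if $AS_O(\Gamma_1\cup\Delta)\subseteq AS_O(\Gamma_2\cup\Delta)$ for every context $\Delta$. The theories are *projectively hyperequivalent*, written $\Gamma_1\equiv\Gamma_2$, if $\Gamma_1\le\Gamma_2$ and $\Gamma_2\le\Gamma_1$.

For $O=\mathcal L$ this is relativized hyperequivalence, whose characterization we recall. A model $Y$ of $\Gamma$ is *$A^+$-total* if no $(X,Y)\in N_\Gamma(Y)$ has $Y\cap A^+\subseteq X$. For such $Y$ let
$$E_\Gamma(Y)=\{U\subseteq Y\cap A\mid\text{no }(X,Y)\in N_\Gamma(Y)\text{ has }U\preceq X\},$$
and let $E_\Gamma(Y)=\emptyset$ for all other $Y$. The pairs $(U,Y)$ with $U\in E_\Gamma(Y)$ are Fink's *hyperequivalence interpretations*. His Theorem 4 states that, for $O=\mathcal L$, we have $\Gamma_1\equiv\Gamma_2$ iff $E_{\Gamma_1}=E_{\Gamma_2}$.

Below, $N_i$ and $E_i$ abbreviate $N_{\Gamma_i}$ and $E_{\Gamma_i}$.

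## 3 Projective Hyperequivalence of Propositional Theories by HT-Countermodels

The criteria of Fink (2010) and Eiter et al. (2005) match each relevant model of one theory with a model of the other, independently of the context. In our setting such a matching need not exist.

**Example 1.** Let $\mathcal L=A^+=\{a\}$, $A^-=O=\emptyset$, $\Gamma_1=\{a\}$ and $\Gamma_2=\emptyset$. Every context is HT-equivalent to $\emptyset$, $\{a\}$ or $\{\bot\}$. Both theories have an answer set in the first two contexts and none in the third, so $\Gamma_1\equiv\Gamma_2$. The answer set $\{a\}$ of $\Gamma_1$ is matched only by $\emptyset$ in the first context, and only by $\{a\}$ in the second. ∎

### 3.1 Countermodels of Contexts

We therefore have to compare HT-interpretations with different there-parts. For $M=(X,Y)$ let $M^0=\hat X$, $M^1=M$ and $M^2=\hat Y$. Thus $M^t$ gives the value $t$ to the atoms that have value $1$ in $M$.

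Extend $\preceq_F$ to pairs componentwise. Then $M\preceq_F M'$ says that $M(h)\le M'(h)$ for all $h\in A^+\cap F$, and $M'(b)\le M(b)$ for all $b\in A^-\cap F$.

**Definition 2.** We write $M\sqsubseteq_F M'$ if $M^t\preceq_F M'$ for some $t\in\{0,1,2\}$, where $t=0$ is permitted only if no atom of $A^\pm\cap F$ has value $1$ in $M$. We omit the subscript if $F=A$, and then say that $M$ is *below* $M'$.

A *test over $F$* is a formula of one of two forms:

- $b\to h$, with $b\in(A^-\cap F)\cup\{\top\}$ and $h\in(A^+\cap F)\cup\{\bot\}$;
- $\neg\neg c$, with $c\in A^\pm\cap F$.

The next lemma extends Fink's monotonicity property of contexts, which keeps the there-part fixed, and supplies a converse.

**Lemma 1.** For every $F\subseteq A$, the following are equivalent:

(a) $M\sqsubseteq_F M'$;

(b) $M'$ satisfies every $A^+$-$A^-$-formula over $F$ that $M$ satisfies;

(c) $M'$ satisfies every test over $F$ that $M$ satisfies.

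*Proof.* Assume (a) with witness $t$, and let $M\models\phi$ for an $A^+$-$A^-$-formula $\phi$ over $F$. We first show $M^t\models\phi$. This is clear for $t=1$ and $t=2$.

For $t=0$ we show by induction that $M\models\psi$ implies $M^0\models\psi$, for all subformula occurrences $\psi$ of $\phi$ that lie in no antecedent. Only the case $\psi=\alpha\to\beta$ needs an argument. The formula $\alpha$ is built by $\wedge$ and $\vee$ from atoms, $\bot$, and implications over $A^\pm\cap F$. The interpretations $M$ and $M^0$ satisfy the same atoms and have the same values on $A^\pm\cap F$. So $M^0\models\alpha$ implies $M\models\alpha$, hence $M\models\beta$, and hence $M^0\models\beta$. Since $M^0$ is total, $M^0\models\psi$ follows.

Next, $M^t$ and $M'$ agree on $A^\pm\cap F$. An occurrence of an atom of $A^+\setminus A^-$ lies in no antecedent, and an occurrence of an atom of $A^-\setminus A^+$ lies in exactly one. The value of $\phi$ is therefore nondecreasing in the former atoms and nonincreasing in the latter. Thus $M^t(\phi)\le M'(\phi)$, which proves (b).

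Tests are $A^+$-$A^-$-formulas, so (b) implies (c).

Assume (c). Let $t$ be the largest value $M'(b)$ among the atoms $b\in A^-\cap F$ with $M(b)=1$, and let $t=0$ if there are none.

- For $b\in A^-\cap F$ we have $M'(b)\le M^t(b)$. If $M(b)=0$, use the test $b\to\bot$. If $M(b)=1$, use the choice of $t$.
- For $h\in A^+\cap F$ we have $M^t(h)\le M'(h)$. If $M(h)=2$, use the test $\top\to h$. If $M(h)=1$, use the tests $b\to h$ with $M(b)=1$.
- If some $c\in A^\pm\cap F$ has $M(c)=1$, the test $\neg\neg c$ gives $M'(c)\ge1$, so $t\ne0$.

This proves (a). ∎

By (c), each $\sqsubseteq_F$ is a preorder, and it becomes finer as $F$ grows. Moreover, if $M\not\sqsubseteq M'$, then $M\not\sqsubseteq_F M'$ for some finite $F$. The tests $\top\to h$, $b\to\bot$ and $\neg\neg c$ show that
$$(X,Y)\sqsubseteq(X',Y')\ \text{ implies }\ X\cap A^+\subseteq X',\quad Y'\cap A^-\subseteq Y,\quad Y\cap A^\pm=Y'\cap A^\pm.\tag{2}$$
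Directly from Definition 2 we get
$$(X,Y)\sqsubseteq\hat Z\quad\text{iff}\quad Y\preceq Z,\ \text{ or both }X\preceq Z\text{ and }X\cap A^\pm=Y\cap A^\pm.\tag{3}$$

For a set $V$ of HT-interpretations, let ${\downarrow}V$ consist of everything below a member of $V$. We call $V$ a *lower set* if $V={\downarrow}V$. We call $V$ *finitary* if every $M\in V$ has a finite $F\subseteq A$ such that $\{M'\mid M'\sqsubseteq_F M\}\subseteq V$. Finitary sets are lower sets, and the converse holds if $A$ is finite.

**Lemma 2.** A set $V$ is finitary iff $V=C(\Delta)$ for some context $\Delta$.

*Proof.* For the if direction, let $M$ falsify $\phi\in\Delta$, and let $F$ be the set of atoms of $\phi$. By Lemma 1, every $M'\sqsubseteq_F M$ falsifies $\phi$.

For the only-if direction we use one formula per countermodel, as Cabalar and Ferraris (2007) do for unrestricted programs. Given $M\in V$ and a corresponding finite $F$, let $\chi_M$ be the disjunction of the tests over $F$ that $M$ does not satisfy. By Lemma 1, its countermodels are exactly the $M'\sqsubseteq_F M$. Take $\Delta=\{\chi_M\mid M\in V\}$. ∎

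### 3.2 Characterizing Equivalence by means of Saturated Sets

Suppose that a context leaves $\Gamma$ without an answer set whose projection is $W$. By (1), each model $Z$ of $\Gamma$ with that projection then acts as an inference rule on the countermodels of the context. Its premises are the members of $N_\Gamma(Z)$, and its conclusion is $\hat Z$.

**Definition 3.** A set $V$ of HT-interpretations is *$(\Gamma,W)$-saturated* if $N_\Gamma(Z)\subseteq V$ implies $\hat Z\in V$, for every model $Z$ of $\Gamma$ with $Z\cap O=W$.

A *sequent* is a pair $(N,Y)$, where $N$ is a set of non-total HT-interpretations with there-part $Y$. It is

- *valid* for $\Gamma$ if $\hat Y$ belongs to every finitary $(\Gamma,Y\cap O)$-saturated set that includes $N$;
- *derivable* for $\Gamma$ if $\hat Y$ belongs to the least $(\Gamma,Y\cap O)$-saturated lower set that includes $N$.

The sets of valid and of derivable sequents are denoted by $\mathit{Val}(\Gamma)$ and $\mathit{Der}(\Gamma)$.

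The least set in the second item is the union of an increasing sequence of *stages*. Say that a model $Z$ of $\Gamma$ with $Z\cap O=Y\cap O$ *fires* at stage $\alpha+1$ if $N_\Gamma(Z)\subseteq V_\alpha$. The stages are
$$V_0={\downarrow}N,\qquad V_{\alpha+1}=V_0\cup{\downarrow}\{\hat Z\mid Z\text{ fires at stage }\alpha+1\},$$
with unions at limit ordinals.

**Theorem 1.** For all propositional theories $\Gamma_1,\Gamma_2$ and all $A^+,A^-,O$, the following are equivalent:

(i) $\Gamma_1\le\Gamma_2$;

(ii) $(N_1(Y),Y)\in\mathit{Val}(\Gamma_2)$ for every model $Y$ of $\Gamma_1$;

(iii) $\mathit{Val}(\Gamma_1)\subseteq\mathit{Val}(\Gamma_2)$.

In particular, $\Gamma_1\equiv\Gamma_2$ iff $\mathit{Val}(\Gamma_1)=\mathit{Val}(\Gamma_2)$. If $A$ is finite or $\mathcal L\setminus O$ is finite, then $\mathit{Val}(\Gamma)=\mathit{Der}(\Gamma)$ for every theory $\Gamma$.

*Proof.* By Lemma 2 and (1), the finitary $(\Gamma,W)$-saturated sets are exactly the sets $C(\Delta)$ for contexts $\Delta$ with $W\notin AS_O(\Gamma\cup\Delta)$. So (i) says that, for each $W$, every finitary $(\Gamma_2,W)$-saturated set is $(\Gamma_1,W)$-saturated. Unfolding the definitions shows that this is equivalent to (ii), and that it implies (iii). Finally, (iii) implies (ii), because the sequents in (ii) are valid for $\Gamma_1$.

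Derivable sequents are valid, since finitary sets are lower sets. If $A$ is finite, the two kinds of sets coincide and the converse holds too.

Now let $\mathcal L\setminus O$ be finite, and suppose that $(N,Y)$ is not derivable for $\Gamma$. Let $V$ be the least $(\Gamma,Y\cap O)$-saturated lower set that includes $N$. Only finitely many models $Z$ of $\Gamma$ agree with $Y$ on $O$. For each of them with $N_\Gamma(Z)\not\subseteq V$, pick a member of $N_\Gamma(Z)\setminus V$. These members, together with $\hat Y$, form a finite set $R$ disjoint from $V$.

No member of $R$ is below a member of $V$. Hence every $M\in V$ has a finite $F(M)\subseteq A$ such that $M'\not\sqsubseteq_{F(M)}M$ for all $M'\in R$. The set
$$V'=\{M'\mid M'\sqsubseteq_{F(M)}M\text{ for some }M\in V\}$$
is finitary, includes $V$, and is disjoint from $R$. It is also saturated. Indeed, if $N_\Gamma(Z)\subseteq V'$ for one of the models $Z$ above, then $N_\Gamma(Z)\subseteq V$ by the choice of $R$, so $\hat Z\in V$. Since $\hat Y\notin V'$, the sequent is not valid. ∎

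In Example 1, the sequent $(\emptyset,\{a\})$ is derived for $\Gamma_2$ in two steps. The model $\emptyset$ fires at stage 1, which puts $(\emptyset,\{a\})$ into $V_1$. The model $\{a\}$ then fires at stage 2.

### 3.3 Hidden Head-Only Atoms

The need for more than one step comes from the set
$$K=A^+\setminus(A^-\cup O)$$
of *hidden head-only atoms*. We now bound the number of steps in terms of its size.

**Definition 4.** A *zigzag* of length $r$ is a sequence $(P_1,Q_1),\dots,(P_r,Q_r)$ of pairs of sets such that $P_i\subseteq Q_i$ for $i\le r$, $P_{i+1}\subseteq Q_i$ for $i<r$, and $P_i\not\subseteq Q_j$ for $i<j$. Let $\ell(k)$ be the greatest length of a zigzag of subsets of a $k$-element set.

In a zigzag, $Q_i\not\subseteq Q_j$ for $i<j$. Also, every strictly decreasing chain gives a zigzag with $P_i=Q_i$. Hence
$$k+1\le\ell(k)\le2^k.$$
In particular $\ell(0)=1$ and $\ell(1)=2$. Moreover $\ell(2)=3$: in a zigzag of length four, $Q_2$ and $Q_3$ would be the two singletons, giving $P_3=\emptyset\subseteq Q_4$. Up to complementation and the treatment of the first term, zigzags are the $\alpha$-sequences of Felsner and Trotter (1995). Their construction shows that $\ell(k)=\Theta(2^k)$, which our proofs do not use.

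**Proposition 1.** If $K$ has finite size $k$, then every derivable sequent $(N,Y)$ satisfies $\hat Y\in V_{\ell(k)}$.

*Proof.* The *rank* of $M$ is the least $\alpha$ with $M\in V_\alpha$. It is zero or a successor ordinal, and it is monotone with respect to $\sqsubseteq$. Let $r=\ell(k)$, and suppose that $\hat Y$ has rank greater than $r$.

We choose $M_i$ and $Z_i$ for $1\le i\le r+1$ such that $M_i$ has rank greater than $r+1-i$. Start with $M_1=\hat Y$. If $M_i$ has rank $\alpha+1$, choose $Z_i$ that fires at stage $\alpha+1$ and satisfies $M_i\sqsubseteq\hat Z_i$. Then $\hat Z_i$ has the same rank as $M_i$. If $i\le r$, it follows that $N_\Gamma(Z_i)\not\subseteq V_{r-i}$, and we choose $M_{i+1}\in N_\Gamma(Z_i)\setminus V_{r-i}$. Its rank is at most $\alpha$, so the ranks strictly decrease.

Write $M_i=(X_i,Z_{i-1})$, where $X_1=Z_0=Y$. For $i>1$, the ranks exclude $Z_{i-1}\preceq Z_i$. So (3) gives
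$$X_i\preceq Z_i\quad\text{and}\quad X_i\cap A^\pm=Z_{i-1}\cap A^\pm,$$
and this also holds for $i=1$. By (2), the sets $Z_i\cap A^-$ are nonincreasing and all $Z_i$ agree on $A^\pm$. They also agree on $O$, and hence on $A^+\setminus K$.

Suppose that $i<j$ and $X_i\cap K\subseteq Z_j$. The preceding facts give $X_i\preceq Z_j$. So $M_i\sqsubseteq\hat Z_j$ by (3), which contradicts the ranks. Therefore the pairs $(X_i\cap K,Z_i\cap K)$ form a zigzag of length $r+1$. This is impossible. ∎

**Corollary 1.** Let $K=\emptyset$, and let $A$ or $\mathcal L\setminus O$ be finite. Then $\Gamma_1\le\Gamma_2$ iff for every $A^+$-total model $Y$ of $\Gamma_1$ there is a set $Z$ with $Z\cap O=Y\cap O$ such that

(a) $Z\in AS(\Gamma_2)$ and $Y\preceq Z$, or

(b) $Z\cap A=Y\cap A$ and $E_1(Y)\subseteq E_2(Z)$.

*Proof.* Consider the stages for $(N_1(Y),Y)$ and $\Gamma_2$. By Theorem 1 and Proposition 1, we have to determine when $\hat Y\in V_1$. We have $\hat Y\in V_0$ iff $Y$ is not $A^+$-total. So let $Y$ be $A^+$-total. Then $\hat Y\in V_1$ iff some model $Z$ of $\Gamma_2$ agrees with $Y$ on $O$ and satisfies $Y\preceq Z$ and $N_2(Z)\subseteq V_0$.

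If $N_2(Z)=\emptyset$, this is (a). Otherwise (2) gives $Y\cap A^-\subseteq Z$, and so $Z\cap A=Y\cap A$.

Now suppose that $Z\cap A=Y\cap A$. For $(X,Y)\in N_1(Y)$ we have $(X',Z)\sqsubseteq(X,Y)$ iff $X'\preceq X$, since $A^+$-totality excludes the witness $t=2$. Thus $N_2(Z)\subseteq V_0$ says that every here-part $X'$ in $N_2(Z)$ satisfies $X'\preceq X$ for some here-part $X$ in $N_1(Y)$. For a model $Z$ of $\Gamma_2$, this implies that $Z$ is $A^+$-total and that $E_1(Y)\subseteq E_2(Z)$.

Conversely, assume (b). Then $Z\models\Gamma_2$, because $Y\cap A\in E_1(Y)$. For $(X',Z)\in N_2(Z)$, the set $X'\cap A$ is not in $E_2(Z)$, and hence not in $E_1(Y)$. This provides the required $X$. ∎

For $O=\mathcal L$ the only candidate is $Z=Y$, and (a) implies (b). This is Theorem 4 of Fink (2010). For $A^+=A^-$, (a) again implies (b), and we obtain a countermodel form of the certificate criterion of Eiter et al. (2005).

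The finiteness assumption cannot be omitted, either here or in the last assertion of Theorem 1.

**Example 2.** Let $A^+=O=\{a_i\mid i\ge1\}$ and $A^-=\emptyset$. The hidden atoms are $w,q_1,q_2,\dots$. With all indices ranging over the positive integers, let
$$\begin{aligned}
\Gamma_1={}&\{\neg\neg a_i,\ a_i\to a_j\},\\
\Gamma_2={}&\{\neg\neg a_i,\ \neg\neg w,\ q_n\vee\neg q_n,\ q_n\to w\wedge a_n\}\\
&\cup\{\neg(q_m\wedge q_n)\mid m\ne n\}\cup\{q_n\wedge a_i\to a_j\mid i\ne n\}.
\end{aligned}$$
The only $A^+$-total model of $\Gamma_1$ is $A$, and $N_1(A)=\{(\emptyset,A)\}$. The $A^+$-total models of $\Gamma_2$ are the sets $Z_n=A\cup\{w,q_n\}$, and $N_2(Z_n)=\{(\{w,q_n,a_n\},Z_n)\}$.

Contexts are equivalent to sets of finite disjunctions of atoms. For a consistent context $\Delta$, the theory $\Gamma_1\cup\Delta$ has an answer set iff $\emptyset\not\models\Delta$. The theory $\Gamma_2\cup\Delta$ has one iff $\{a_n\}\not\models\Delta$ for some $n$. These conditions are equivalent, because each disjunction omits some $a_n$. All these answer sets have projection $A$, so $\Gamma_1\equiv\Gamma_2$.

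However, $\{a_n\}\in E_1(A)\setminus E_2(Z_n)$ for every $n$. The valid sequent $(N_1(A),A)$ is not derivable for $\Gamma_2$, since no model fires. ∎

In this example the models $Z_n$ approximate a match for $A$. The following theorem says which approximations are needed in general.

**Theorem 2.** Let $K=\emptyset$, with no restriction on the size of the theories or alphabets. Then $\Gamma_1\le\Gamma_2$ iff the following holds. For every $A^+$-total model $Y$ of $\Gamma_1$, and every family $(F_a)_{a\in Y\cap A^+}$ of finite sets with $a\in F_a\subseteq A$, there is a model $Z$ of $\Gamma_2$ such that

- $Z\cap O=Y\cap O$ and $Y\preceq Z$, and
- every $M\in N_2(Z)$ satisfies $M\sqsubseteq_{F_a}(X,Y)$ for some $(X,Y)\in N_1(Y)$ and some $a\in(Y\setminus X)\cap A^+$.

*Proof.* For the only-if direction, let $V$ consist of all HT-interpretations $M$ that admit $X$ and $a$ as in the second item. This set is finitary, so $V=C(\Delta)$ for some context $\Delta$. It includes $N_1(Y)$ by $A^+$-totality. It does not contain $\hat Y$, because $a\in F_a$. Let
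$$\Theta=\{\neg b\mid b\in A^-\setminus Y\}\cup\{\neg\neg c\mid c\in Y\cap A^\pm\}.$$
By (1), $Y\in AS(\Gamma_1\cup\Delta\cup\Theta)$. So some $Z\in AS(\Gamma_2\cup\Delta\cup\Theta)$ agrees with $Y$ on $O$. From $Z\models\Theta$ and $K=\emptyset$ we get $Y\preceq Z$. Every HT-interpretation with there-part $Z$ satisfies $\Theta$, so $N_2(Z)\subseteq V$.

For the if direction, let $Y\in AS(\Gamma_1\cup\Delta)$. If $(X,Y)\in N_1(Y)$ and $Y\cap A^+\subseteq X$, then $\hat Y\sqsubseteq(X,Y)$ and hence $(X,Y)\models\Delta$, contrary to (1). So $Y$ is $A^+$-total.

For $a\in Y\cap A^+$, the pairs $(X,Y)\models\Gamma_1$ with $a\notin X$ form a closed subset of the compact space $\{0,1,2\}^{\mathcal L}$. This subset is covered by the open sets $C(\{\phi\})$ with $\phi\in\Delta$, and hence by finitely many of them. Let $F_a$ consist of $a$ and the atoms of these finitely many formulas. Take $Z$ as in the condition. Lemma 1 gives $Z\models\Delta$ and $N_2(Z)\subseteq C(\Delta)$. Thus $Z\in AS(\Gamma_2\cup\Delta)$. ∎

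Without projection, contexts and extended contexts define the same equivalence (Fink 2010). With projection, passing to extended contexts amounts to making $A^+$ visible.

**Corollary 2.** The relation $\le$ for extended contexts and visible atoms $O$ equals the relation $\le$ for contexts and visible atoms $O\cup A^+$. Hence Theorem 2, applied to $O\cup A^+$, characterizes it for all theories and all $A^+,A^-,O$.

*Proof.* Given $Y$, add to a context the factual formulas $\neg\neg a$ for $a\in A^+\cap Y$ and $\neg a$ for $a\in A^+\setminus Y$. This retains exactly the answer sets that agree with $Y$ on $A^+$. So the first relation implies the second.

Conversely, let $Y\in AS(\Gamma_1\cup\Delta)$ for an extended context $\Delta$. In its factual formulas over $A^+$, replace each outermost subformula $\neg\psi$ by $\top$ or $\bot$, according to its value in $Y$. The result is a context $\Delta'$. Whenever $Z$ agrees with $Y$ on $A^+$, the same pairs $(X,Z)$ satisfy $\Delta$ and $\Delta'$. Applying the second relation to $Y$ and $\Delta'$ therefore gives the required answer set of $\Gamma_2\cup\Delta$. ∎

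### 3.4 Complexity

In this subsection the input consists of two finite theories and finite sets $A^+,A^-,O$. The signature $\mathcal L$ is the set of atoms in the input.

**Theorem 3.** Deciding $\Gamma_1\le\Gamma_2$ and deciding $\Gamma_1\equiv\Gamma_2$ are both

(a) $\Pi^P_4$-complete for inputs with $K=\emptyset$;

(b) $\Pi^P_{2\ell(k)+1}$-complete for inputs with $|K|\le k$, for each fixed $k\ge1$;

(c) EXPTIME-complete in general, and already for $A^-=O=\emptyset$.

For programs and a single context alphabet, (a) is due to Eiter et al. (2005). We prepare the proof with two lemmas. The first is a form of the saturation technique of Eiter and Gottlob (1995).

**Lemma 3.** Let $\mathcal L$ be finite. Let $\alpha(Z)$ and $\beta(X,Z)$ be Boolean formulas in the statements "$a\in Z$" and, for $\beta$, also "$a\in X$". One can construct in polynomial time a theory $\Gamma$ whose models are the sets $Z$ satisfying $\alpha$, and such that $N_\Gamma(Z)=\{(X,Z)\mid X\subset Z,\ \beta(X,Z)\}$ for each model $Z$.

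*Proof.* The formula $\tau=\bigwedge_{a\in\mathcal L}(a\vee\neg a)$ has value $2$ in total interpretations and value $1$ in all others. Put $\beta$ in negation normal form. Obtain $\beta^*$ by replacing $a\in X$, $a\notin X$, $a\in Z$ and $a\notin Z$ with $a$, $a\to\tau$, $\neg\neg a$ and $\neg a$, respectively. A non-total $(X,Z)$ satisfies $\beta^*$ iff $\beta(X,Z)$ holds. Reading $\alpha$ as a formula over $\mathcal L$, take $\Gamma=\{\neg\neg\alpha,\ \tau\vee\beta^*\}$. ∎

The second lemma encodes games into derivations. We state it for sets of any size, since it is used again in Section 4.

A *game* on a nonempty set $\Omega$ has the subsets of $\Omega$ as positions. Each position is existential or universal, and has a set of successors. The *winning* positions form the least set that contains every existential position with some successor in the set, and every universal position with all successors in the set.

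Take atoms $p_i(x)$, $\bar p_i(x)$ and $q(x)$ for $i\in\mathbb Z/4\mathbb Z$ and $x\in\Omega$. Put
$$R_i=\{p_i(x),\bar p_i(x)\mid x\in\Omega\},\qquad R_i[S]=\{p_i(x)\mid x\in S\}\cup\{\bar p_i(x)\mid x\in\Omega\setminus S\},$$
$$T_i(S)=R_{i-1}\cup R_i[S]\cup R_{i+1}.$$
Let $A^+=\bigcup_iR_i$ and $A^-=O=\emptyset$. A theory $\Gamma$ *represents* the game if two conditions hold.

- Its models are the sets $Z=T_i(S)\cup\{q(x)\mid x\in U\}$, with $S,U\subseteq\Omega$, such that $S$ is universal or $U$ is a successor of $S$.
- For such $Z$, the here-parts in $N_\Gamma(Z)$ are the sets $R_i[S]\cup R_{i+1}[S']$. Here $S'$ ranges over all successors of $S$ if $S$ is universal, and $S'=U$ if $S$ is existential.

**Lemma 4.** If $\Gamma$ represents a game, then $(\emptyset,T_0(S))$ is derivable for $\Gamma$ iff $S$ is winning.

*Proof.* By (3), $(X,Y)\sqsubseteq\hat Z$ iff $X\cap A^+\subseteq Z$. The set $T_j(S)$ meets every $R_i$ except $R_{j+2}$, and for fixed $i$ the sets $R_i[S]$ are pairwise incomparable. It follows that the sets $T_i(S)$ are pairwise incomparable. It also follows that $R_i[S]\cup R_{i+1}[S']$ is included in exactly two of them, namely $T_i(S)$ and $T_{i+1}(S')$.

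For the if direction, induction on the definition of winning positions now shows that, for every winning $S$ and every $i$, some model $Z$ with $Z\cap A^+=T_i(S)$ fires.

For the only-if direction, let $V$ consist of all $(X,Y)$ such that $X\cap A^+\subseteq T_i(S)$ for some $i$ and some winning $S$. This is a lower set by (2). Suppose that $N_\Gamma(Z)\subseteq V$ for a model $Z$ with $Z\cap A^+=T_i(S)$. For each $S'$ that occurs in $N_\Gamma(Z)$, one of $S$ and $S'$ is winning. If all these $S'$ are winning, then so is $S$. Hence $S$ is winning in any case, and $\hat Z\in V$.

So $V$ is saturated and includes all stages. By incomparability, it contains $\widehat{T_0(S)}$ only if $S$ is winning. ∎

*Proof of Theorem 3.* It suffices to treat $\le$. Equivalence is a conjunction of two such problems. Conversely, take a new hidden atom $e\notin A$ and let
$$\Gamma_1'=\Big\{\big(e\wedge\textstyle\bigwedge\Gamma_1\big)\vee\big(\neg e\wedge\bigwedge\Gamma_2\big)\Big\}.\tag{4}$$
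Then $AS_O(\Gamma_1'\cup\Delta)=AS_O(\Gamma_1\cup\Delta)\cup AS_O(\Gamma_2\cup\Delta)$ for every context $\Delta$. So $\Gamma_1\le\Gamma_2$ iff $\Gamma_1'\equiv\Gamma_2$.

*Upper bounds.* By Theorem 1, we must check that $(N_1(Y),Y)$ is derivable for $\Gamma_2$, for every model $Y$ of $\Gamma_1$. There are $3^{|\mathcal L|}$ HT-interpretations, so the stages can be computed in exponential time. This gives (c). Membership in $V_0$ is in NP, so membership in $V_1$ is in $\Sigma^P_3$. With Proposition 1, this gives (a).

For (b), let $r=\ell(k)\ge2$. Call $(X,Z)$ *high* if $Z\cap A^-=Y\cap A^-$, and *low* if $Z\cap A^-\subset Y\cap A^-$. By (2), everything above a low interpretation is low, and everything above a high one is high or low. In particular, $V_0$ has no low member. By induction on $i$, membership of low interpretations in $V_i$ is in $\Sigma^P_{2i}$.

We claim that the sequent is derivable iff there is a list $Z_1,\dots,Z_m$ of at most $2^k$ models of $\Gamma_2$, each agreeing with $Y$ on $O$, such that

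- every member of $N_2(Z_j)$ is in $V_0$, or below $\hat Z_i$ for some $i<j$, or below a low member of $V_{r-1}$; and
- $\hat Y$ is in $V_0$, or below some $\hat Z_j$, or below a low member of $V_r$.

Given such a list, its members fire in turn, and the sequent is derivable. Conversely, derivability gives $\hat Y\in V_r$ by Proposition 1. Consider the models $Z$ that fire by stage $r$ and for which $\hat Z$ is high. They have at most $2^k$ different traces $Z\cap A$, and $\sqsubseteq$ depends only on traces. For each trace choose a model that fires earliest, and order these models by the stage at which they first fire. This list satisfies both conditions.

The existence of such a list is in $\Sigma^P_{2r}$. Quantifying over $Y$ gives $\Pi^P_{2r+1}$.

*Lower bounds.* We specify theories by their models and by the here-parts of their non-total HT-models, and apply Lemma 3. In quantified Boolean formulas, each quantified letter denotes a nonempty block of variables. In (a) and (b), $A^-$ consists of atoms $v,\bar v$, read as the two literals of a variable $v$. For a partial assignment $\sigma$, let $[\sigma]\subseteq A^-$ be the set of literals that $\sigma$ does not falsify. Then $[\sigma']\subseteq[\sigma]$ iff $\sigma'$ extends $\sigma$.

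For (a), consider $\forall y\exists z\forall u\exists w\,\phi$. Let $O=y$, and let $A^+=A^-$ consist of the literals of $z$ and $u$.

- The models of $\Gamma_1$ are the sets $W\cup A\cup w$ with $W\subseteq y$. The here-parts are the sets $W\cup[\sigma]\cup w'$, where $\sigma$ assigns $z$ and $u$, $w'\subseteq w$, and $W,\sigma,w'$ make $\phi$ true.
- The models of $\Gamma_2$ are the sets $W\cup A\cup z'$, where $W\subseteq y$ and $z'$ is a subset of a new copy of $z$. The here-parts are the sets $[\sigma]$, where $\sigma$ assigns $z$ and $u$ and agrees with $z'$ on $z$.

Here $\preceq$ is equality on $A$. By Corollary 1, $\Gamma_1\le\Gamma_2$ iff the formula is true.

For (b), consider $\forall y\exists z_1\forall u_1\cdots\exists z_r\forall u_r\,\phi$. Let $O=y$, and let $A^-$ consist of the literals of the other variables. Let $A^+$ consist of $k$ new atoms. Fix a zigzag $(P_i,Q_i)_{i\le r}$ of subsets of $A^+$, and put $P_{r+1}=\emptyset$.

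- The models of $\Gamma_1$ are the sets $Y=W\cup P_1\cup A^-$ with $W\subseteq y$, and $N_1(Y)=\emptyset$.
- The models of $\Gamma_2$ are the sets $Z=W\cup Q_i\cup[\sigma]$, where $W\subseteq y$, $1\le i\le r$, and $\sigma$ assigns exactly $z_1,u_1,\dots,u_{i-1},z_i$. We call $i$ the *level* of $Z$.
- The here-parts for this $Z$ are the sets $X=W\cup P_{i+1}\cup[\sigma']$, where $\sigma'$ extends $\sigma$ to $u_i$. For $i=r$, we admit only those $\sigma'$ that, together with $W$, make $\phi$ false.

Fix $W$, let $Z$ and $X$ be as above, and let $Z'=W\cup Q_j\cup[\sigma'']$ be a model of level $j$. If $Z\preceq Z'$, then $\sigma''$ extends $\sigma$, so $j\ge i$. Also $P_i\subseteq Q_i\subseteq Q_j$, so $j\le i$. Hence $Z'=Z$. In the same way, $X\preceq Z'$ holds iff $j=i+1$ and $\sigma''$ extends $\sigma'$.

By (3), the only models $Z'$ with $(X,Z)\sqsubseteq\hat Z'$ are therefore $Z$ itself and the models of level $i+1$ whose assignment extends $\sigma'$. We have $V_0=\emptyset$, and $Z$ cannot contribute to its own first firing. Downward induction on $i$ now shows that $Z$ fires iff $\forall u_i\exists z_{i+1}\cdots\forall u_r\,\phi$ is true under $W$ and $\sigma$. Finally, $Y\preceq Z'$ iff $j=1$. So $\Gamma_1\le\Gamma_2$ iff the given formula is true.

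For (c), recall that EXPTIME is alternating polynomial space (Chandra et al. 1981). The configurations of an alternating polynomial-space machine on a given input form a game on a set $\Omega$ of polynomial size. Accepting configurations are universal positions without successors. Rejecting configurations, and sets that encode no configuration, are existential positions without successors. The types of positions and the successor relation are given by Boolean formulas of polynomial size.

Lemma 3 yields a theory $\Gamma_2$ that represents this game. It also yields a theory $\Gamma_1$ whose only HT-model is $\widehat{T_0(S)}$, where $S$ is the initial configuration. By Theorem 1 and Lemma 4, $\Gamma_1\le\Gamma_2$ iff the machine accepts. ∎

Contexts for $A^-=\emptyset$ may contain disjunctive facts. If only atomic facts are allowed, the problem for programs is $\Pi^P_3$-complete (Oetsch et al. 2007). Without projection, the two choices define the same equivalence (Woltran 2008).

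## 4 Generalization to First-Order Theories

### 4.1 Static Quantified Here-and-There

We use quantified HT with a static domain and decidable equality (Lifschitz et al. 2007; Fink 2010, Section 4). Let $I$ interpret the function symbols on a universe $\mathcal U$. A *ground atom* is an expression $p(\vec u)$, where $p$ is a predicate and $\vec u$ is a tuple from $\mathcal U$.

An interpretation over $I$ is an HT-interpretation $(X,Y)$ of the ground atoms. Sentences are evaluated as in Section 2. Equations have value $0$ or $2$ according to $I$, and $\forall$ and $\exists$ are minimum and maximum over $\mathcal U$. Answer sets $\langle I,Y\rangle$ are defined as before, with $I$ held fixed.

Let $L^+$, $L^-$ and $L^o$ be sets of predicates. A context is now a set of sentences whose predicates obey the restrictions of Section 2.2 for $L^+$ and $L^-$. Equality is unrestricted. As in Fink (2010), a context may be over a larger signature, so it may contain any number of new function symbols. Projection removes the predicates outside $L^o$ and retains the interpretation of all function symbols.

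**Definition 5.** We write $\Gamma_1\le_I\Gamma_2$ if the following holds for every context $\Delta$ and every expansion $I'$ of $I$ to its function symbols. Each answer set $\langle I',Y\rangle$ of $\Gamma_1\cup\Delta$ agrees on $L^o$ with some answer set $\langle I',Z\rangle$ of $\Gamma_2\cup\Delta$. We write $\Gamma_1\equiv_I\Gamma_2$ if this holds in both directions. The theories are *projectively hyperequivalent* if $\Gamma_1\equiv_I\Gamma_2$ for all $I$.

### 4.2 Characterizing Equivalence by Saturated Sets

Given $I$, let $A^+$, $A^-$ and $O$ be the sets of ground atoms of $L^+$, $L^-$ and $L^o$. Define $\mathit{Val}_I$ and $\mathit{Der}_I$ as in Section 3, with one change. In the definition of a finitary set, $F$ now consists of all ground atoms of finitely many predicates from $L^+\cup L^-$.

**Theorem 4.** For all first-order theories and every $I$, the following are equivalent:

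(i) $\Gamma_1\le_I\Gamma_2$;

(ii) $(N_1(Y),Y)\in\mathit{Val}_I(\Gamma_2)$ for every model $Y$ of $\Gamma_1$ over $I$;

(iii) $\mathit{Val}_I(\Gamma_1)\subseteq\mathit{Val}_I(\Gamma_2)$.

If $L^+\cup L^-$ is finite, or if no predicate is hidden, then $\mathit{Val}_I=\mathit{Der}_I$, whatever the size of the universe.

*Proof.* We show that the finitary sets are exactly the sets of countermodels of contexts under expansions of $I$.

The equivalence of (a) and (c) in Lemma 1 was proved for arbitrary $F$, so it applies to ground atoms. The proof that (a) implies (b) also applies to sentences, under any expansion of $I$. Quantifiers are treated like $\wedge$ and $\vee$, and equations like the constants $\top$ and $\bot$. A sentence contains finitely many predicates. So the countermodels of a context form a finitary set.

For the converse, fix $M$, and let $F$ be the set of ground atoms of finitely many context predicates. The tests over $F$ are the instances of finitely many formulas $\vartheta(\vec x)$, such as $p(\vec x_1)\to q(\vec x_2)$ and $\neg\neg p(\vec x)$. For each $\vartheta$, let $D_\vartheta$ be the set of tuples at which $M$ does not satisfy it.

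In a suitable expansion of $I$, the set $D_\vartheta$ is defined by a formula $\rho_\vartheta(\vec x)$ without predicates. If $|\mathcal U|=1$, take $\top$ or $\bot$. Otherwise take $f(\vec x)=g(\vec x)$, with new function symbols interpreted so that they agree exactly on $D_\vartheta$. The sentence
$$\bigvee_\vartheta\exists\vec x\,\big(\rho_\vartheta(\vec x)\wedge\vartheta(\vec x)\big)$$
is permitted in contexts. By Lemma 1(c), its countermodels are exactly the $M'\sqsubseteq_F M$. Given a finitary set $V$, take one such sentence for each $M\in V$, using disjoint sets of new symbols. This gives a context and an expansion whose set of countermodels is $V$.

The proof of Theorem 1 now applies. If $L^+\cup L^-$ is finite, we may take $F=A$, so every lower set is finitary. If no predicate is hidden, each projection has at most one model, and the last part of that proof applies. ∎

Proposition 1 and the calculation in Corollary 1 use only the stages. So Corollary 1 holds over $I$ whenever $L^+\setminus L^-\subseteq L^o$ and $\mathit{Val}_I=\mathit{Der}_I$. With no hidden predicates, this gives Theorem 8 of Fink (2010).

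### 4.3 Undefinability in Second-Order Logic

For finite theories over finitely many predicates, the criterion of Corollary 1 is a second-order sentence about $I$, since it quantifies a fixed number of times over interpretations of the predicates. In particular, this is true of Fink's criterion. Once head-only predicates are hidden, no criterion of that form is correct in general.

**Theorem 5.** There are finite first-order theories $\Gamma_1,\Gamma_2$ with the following property, where $L^+$ consists of eight unary predicates and $L^-=L^o=\emptyset$. No second-order sentence is true in exactly those $I$ for which $\Gamma_1\equiv_I\Gamma_2$. This remains so if $I$ is restricted to the standard model of arithmetic with one additional constant.

*Proof.* The function symbols are $0,1,+,\cdot,c$. Let $I_n$ be the standard model with $c$ interpreted as $n$. We use the evaluation game for second-order arithmetic, on $\Omega=\mathbb N$.

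By means of a pairing function, a position $S$ encodes a sequence $S_0,S_1,\dots$ of sets. It is *well formed* if $S_0$ is a singleton whose element is the Gödel number of a formula $\psi$ in negation normal form without free number variables. The set $S_{j+1}$ is the value of the $j$th set variable.

A well-formed position is existential if the main operator of $\psi$ is $\vee$ or $\exists$, and universal if it is $\wedge$ or $\forall$. Its successors are obtained by passing to an immediate subformula. At a quantifier, this involves substituting a numeral or reassigning the quantified set variable. True literals give universal positions without successors. False literals and ill-formed positions are existential and have no successors. By induction on $\psi$, a well-formed position is winning iff $\psi$ is true under its assignment.

The types of positions and the successor relation are arithmetical in the positions. Let $S^n$ be the position with $S_0=\{n\}$ and all other components empty. It is arithmetically definable from $n$.

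Lemma 3 holds, with the same proof, for first-order conditions $\alpha,\beta$ over finitely many predicates. One takes $\tau=\bigwedge_p\forall\vec x\,(p(\vec x)\vee\neg p(\vec x))$ and leaves equations and their negations unchanged. We thus obtain two finite theories, independent of $n$, in the predicates $p_i,\bar p_i,q$. Over $I_n$, the first has $\widehat{T_0(S^n)}$ as its only HT-model, and the second represents the game.

Let $L^+$ consist of the predicates $p_i$ and $\bar p_i$. By Theorem 4 and Lemma 4, the relation $\le_{I_n}$ holds between these theories iff $S^n$ is winning. Construction (4) turns them into theories $\Gamma_1,\Gamma_2$ such that $\Gamma_1\equiv_{I_n}\Gamma_2$ iff $S^n$ is winning.

Suppose that a second-order sentence defined this property of $I_n$. Replacing $c$ by a variable would give a definition of truth for second-order arithmetic within second-order arithmetic. This contradicts Tarski's undefinability theorem. ∎

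## 5 Logic Programs as Contexts

We return to the propositional setting. A *program context* is a set of rules
$$h_1\vee\dots\vee h_l\leftarrow b_1,\dots,b_m,\neg b_{m+1},\dots,\neg b_n$$
with all $h_i\in A^+$ and all $b_j\in A^-$. Rules are read as implications, and the head and the body may be empty. These are the contexts of Woltran (2008), here without a bound on their size. They need separate treatment, because they allow negated body atoms outside $A^+$ and do not allow disjunctions of implications.

Define $\mathit{Val}^{lp}$ and $\mathit{Der}^{lp}$ as in Section 3, after the following replacements:

- sets of atoms replace HT-interpretations, and $\preceq_F$ replaces $\sqsubseteq_F$;
- $Z$ replaces $\hat Z$, and non-total pairs, in sequents and in $N_\Gamma(Z)$, are replaced by their here-parts;
- $O\cup A^-$ replaces $O$.

**Theorem 6.** With these replacements, Theorem 1 characterizes $\le$ and $\equiv$ for program contexts and visible atoms $O$. For finite theories and alphabets, both relations are $\Pi^P_4$-complete under any fixed bound on $|K|$, and EXPTIME-complete in general.

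*Proof.* Constraints $\bot\leftarrow b$ and $\bot\leftarrow\neg b$ can fix the trace of answer sets on $A^-$. Once this trace is fixed, negated body atoms can be replaced by their truth values. As in Corollary 2, we may therefore use contexts without negated body atoms, with visible atoms $O\cup A^-$.

Such a context is satisfied by $(X,Z)$ iff it is satisfied classically by both $X$ and $Z$. So (1) holds after the replacements, with $C(\Delta)$ the set of classical countermodels. If a rule over $F$ without negation is false in $X$, then it is false in every $X'\preceq_F X$. Conversely, for finite $F$, the rule
$$\bigvee\big((F\cap A^+)\setminus X\big)\leftarrow\bigwedge\big(F\cap A^-\cap X\big)$$
is false exactly in the sets $X'\preceq_F X$. This proves the counterpart of Lemma 2. Also, $X'\not\preceq X$ is always witnessed by a finite $F$. The proof of Theorem 1 now applies unchanged.

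The exponential upper bound follows by computing the stages. If $|K|\le k$, the models that agree with $Y$ on $O\cup A^-$ have at most $2^k$ traces on $A$. Derivability is then witnessed by a list as in the proof of Theorem 3(b), without the alternatives involving low interpretations. This is a $\Sigma^P_3$ condition, which gives membership in $\Pi^P_4$.

For $\Pi^P_4$-hardness, use the instances from Theorem 3(a). There all models have trace $A$, and $\preceq$ is equality of traces. A sequent $(N_1(Y),Y)$ is again derivable iff some model fires at stage 1, which expresses $\exists z\forall u\exists w\,\phi$.

The instances from Theorem 3(c) have $A^-=\emptyset$. In that case both kinds of context are equivalent to sets of disjunctions of atoms, so EXPTIME-hardness carries over. ∎

The lower bounds in Theorems 3 and 6 persist if the compared theories must be disjunctive programs, with negation allowed in heads and bodies. To see this, name each subformula by a new hidden atom, as in Cabalar et al. (2005). Each defining equivalence has constant size and is HT-equivalent to a program (Cabalar and Ferraris 2007). Every HT-model extends uniquely to the new atoms. The extension is total iff the original is, and its there-part depends only on the original there-part. Hence the projected answer sets are unchanged in every context.

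## 6 Conclusion

Fink (2010) characterized equivalence for separate head and body alphabets, and Eiter et al. (2005) characterized it under projection for a single alphabet. We have characterized the combination of the two, for propositional and first-order theories of any size. Both earlier criteria correspond to derivations with one step. Further steps are needed only if some head-only atom is hidden, and Theorems 3 and 5 show how much these steps add.

Two questions remain. First, suppose that the context alphabet is infinite, infinitely many atoms are hidden, and $K\ne\emptyset$. Theorem 1 applies, but it quantifies over finitary sets, and we do not know whether it has a more explicit form comparable to Theorem 2. Second, our first-order results use contexts of unbounded size with new function symbols. They do not cover finite function-free contexts, for which an extension of the results of Geibinger and Tompits (2019) to two alphabets would be of interest.
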